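# Bayesian lexicon learning from Rational Speech Act speakers is NP-hard, even with a uniform prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated Bayesian language learning is known to be NP-hard when the production model and the learner bias are supplied as input. This leaves open whether the particular speakers and biases used in modelling are tractable. We answer this for Rational Speech Act speakers with Boolean lexicons, uniform referent priors and no signal costs. Fix any finite set of speaker types containing a pragmatic type, any error rate below one, and any bias that gives every hypothesis at least inverse-exponential probability. Learning from a list of utterances is then NP-hard, even to approximate within a nearly exponential factor. With only literal speakers and a uniform bias, it takes polynomial time. For depth-one pragmatic speakers, a uniform bias and no errors, hardness persists when the data are sampled from a worst-case parent whose lexicon is known. Unless NP = RP, neither approximate maximization nor posterior sampling is then feasible, and the exponent in our inapproximability bound is optimal. In that same setting, learning becomes easy with high probability once every referent is expressed a sufficiently large polynomial number of times.

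**Keywords:** language evolution, iterated learning, pragmatics, computational complexity, inapproximability

## Introduction

> *Avoid ambiguity.*
> Grice (1975, p. 46)

A child who learns words from a cooperative speaker faces a coupled problem. The speaker prefers specific words, so how often a word is used for one referent depends on what else it can mean. Bayesian models of language evolution usually handle this coupling by enumerating lexicons, which is feasible only for very small vocabularies.

Woensdregt et al. (2021) showed that the difficulty is not merely one of implementation. They formalized the problems LANGUAGE LEARNING and CULTURAL LANGUAGE EVOLUTION and proved both NP-hard. In their theorems, the production model and the bias are part of the input and need only be efficiently computable. A modeller, however, commits to a particular speaker and a particular bias, and a special case of a hard problem can be easy. They therefore recommended searching for restrictions that restore tractability.

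Here we impose the most natural restrictions and find that hardness remains. The speaker is the basic Rational Speech Act (RSA) speaker, and the bias may be uniform. Neither contains any information about the problem from which we reduce. We also rule out approximation and sampling. For the depth-one, error-free speaker with a uniform bias, we do so even on data that the model itself generates. Finally, we give several conditions under which learning is tractable.

## Models of learning from pragmatic speakers

In iterated Bayesian learning, each generation infers a language from the utterances of the previous one. The learner either maximizes the posterior or samples from it (Griffiths & Kalish, 2007). The limited amount of data passed on is called the transmission bottleneck (Kirby, 2001). RSA speakers choose signals by reasoning about a listener (Frank & Goodman, 2012; Goodman & Frank, 2016). Variants of them have been used in evolutionary models (Brochhagen, Franke, & van Rooij, 2018).

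The closest complexity results are those of Woensdregt et al. (2021). Van de Braak et al. (2022) report related intractability results for belief updating during communication. Approximation is also known to be hard for general Bayesian models (Abdelbar & Hedetniemi, 1998; Kwisthout, Wareham, & van Rooij, 2011). We know of no earlier hardness result for lexicon learning with a fixed RSA speaker and a uniform bias.

Our reductions use the fact that a strictly convex objective rewards concentrated assignments, and can therefore detect an exact cover. This idea is familiar from minimum-entropy covering and orientation problems (Halperin & Karp, 2005; Cardinal, Fiorini, & Joret, 2008). Our contribution is to make an RSA likelihood enforce such an assignment problem, including when the observations are random.

## Computational-level model

We follow the formalization of Woensdregt et al. (2021). There are signals $S$, with $|S|\ge2$, and referents $R$. A lexicon is a matrix $l\in\{0,1\}^{S\times R}$. Write $m=|R|$ and $\Lambda=|S||R|$, so that there are $2^\Lambda$ lexicons. Signal $s$ *has* referent $r$ if $l(s,r)=1$, and otherwise *lacks* it. Its *degree* $d_s$ is the number of referents it has.

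The *literal* type of speaker uses $\Pr(s\mid r,l,t)\propto l(s,r)$. A *pragmatic* type $t=(k,\alpha)$ has an integer depth $k\ge1$ and a rationality $\alpha\in\mathbb Q_{>0}$. It speaks according to $\mathrm{Sp}_k$, where

$$L_0(r\mid s)\propto l(s,r),\qquad \mathrm{Sp}_j(s\mid r)\propto L_{j-1}(r\mid s)^\alpha,\qquad L_j(r\mid s)\propto \mathrm{Sp}_j(s\mid r).$$

Empty rows and columns stay zero and are left out of the recursion. By induction,

$$\Pr(s\mid r,l,t)=\frac{l(s,r)\,w_s}{\sum_{s'}l(s',r)\,w_{s'}}. \tag{1}$$

Here the *weights* $w_s=w_s^{(k)}$ are given by $\lambda_r^{(0)}=1$ and

$$w_s^{(j)}=\Big(\sum_r l(s,r)\lambda_r^{(j-1)}\Big)^{-\alpha},\qquad \lambda_r^{(j)}=\frac{\sum_s w_s^{(j)}}{\sum_s l(s,r)w_s^{(j)}}. \tag{2}$$

At depth one, $w_s=d_s^{-\alpha}$. The literal speaker satisfies (1) with equal weights.

A production error, which has probability $\varepsilon$, replaces the signal by a uniformly chosen different one. For a nonempty column this gives

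$$\Pr\nolimits_\varepsilon(s\mid r,l,t)=a\Pr(s\mid r,l,t)+b,\qquad b=\frac{\varepsilon}{|S|-1},\quad a=1-|S|b.$$

A referent with an empty column cannot be expressed, so observing it has probability zero.

A bias specifies, for each $S$ and $R$, a distribution over hypotheses $h=(l,t)$. We call it *non-dogmatic* if there is a constant $C$ such that always $\Pr(h)\ge2^{-\Lambda^C}$. The uniform bias is non-dogmatic. So is any simplicity bias proportional to $2^{-\text{code length}}$ in which all hypotheses have codes of polynomial length.

The finite type set $T$, the rational error rate $\varepsilon\in[0,1)$ and the bias are **fixed**. They are not part of the input.

> **RSA LANGUAGE LEARNING**
> *Input:* Sets $S$ and $R$, and a list $O$ of signal-referent pairs.
> *Output:* A hypothesis maximizing $\Pr(h\mid O)\propto\Pr(h)\prod_{(s,r)\in O}\Pr_\varepsilon(s\mid r,h)$.

Woensdregt et al. write $O$ in set notation. We list and count repeated utterances separately, since each is an independent draw. Their learner uses the likelihood with $\varepsilon=0$. We also allow learners who take errors into account.

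For cultural evolution, one parent and one child will suffice, so fitness plays no role.

> **RSA CULTURAL LANGUAGE EVOLUTION**
> *Input:* Sets $S$ and $R$, a parent hypothesis, and a list $I$ of referents that the parent can express.
> *Output:* The hypothesis learned from $O$, where the parent generates $O$ by independently producing one signal for each entry of $I$.

An *$F$-approximation* is a hypothesis whose posterior probability is at least $1/F$ times the maximum. The *standard setting* has a single type $(1,\alpha)$, a uniform bias and $\varepsilon=0$.

## Computational complexity analyses

We state and interpret the results here and prove them in the Appendix. Results about randomized algorithms assume NP ≠ RP, that is, that NP-complete problems have no efficient randomized algorithms. Throughout, $\eta\in(0,1)$ is an arbitrarily small constant.

**Theorem 1.** *Fix any finite $T$ containing a pragmatic type, any rational $\varepsilon\in[0,1)$ and any non-dogmatic bias.*

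*(a) RSA LANGUAGE LEARNING is NP-hard, and so is finding a $2^{|O|^{1-\eta}}$-approximation.*

*(b) Unless NP = RP, no randomized polynomial-time algorithm samples within total variation distance $1-\eta$ of the posterior on every input.*

The earlier theorem says that no efficient algorithm handles all production models and biases. Theorem 1 says that none handles even one of the models in this family. Its proof chooses the observations adversarially. The next two theorems let the parent produce them.

**Theorem 2.** *Consider the standard setting with any fixed $\alpha$. Unless NP = RP, no randomized polynomial-time algorithm does the following for every parent and intention list: given these and the resulting observations, it returns a $2^{\Lambda^{1-\eta}}$-approximation with probability at least $\eta$. The probability is over the observations and the algorithm's random choices.*

**Theorem 3.** *Consider the standard setting with any fixed $\alpha$, and let the child sample from its posterior instead of maximizing. Unless NP = RP, no randomized polynomial-time algorithm produces the output distribution of RSA CULTURAL LANGUAGE EVOLUTION within total variation distance $1-\eta$ on every input.*

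Thus a single generation is hard to simulate for both usual kinds of learner. This is so although the child's model of the speaker is correct and the simulator knows the parent's lexicon. Both reductions work for all observations outside an event of exponentially small probability.

**Theorem 4.** *Let the bias be uniform.*

*(a) If $T$ contains only the literal type, RSA LANGUAGE LEARNING takes polynomial time, and posterior sampling takes expected polynomial time.*

*In the standard setting, the following also hold.*

*(b) With probability at least $1/2$ over the parent's utterances, the parent's lexicon is a $2^{\Lambda+1}$-approximation.*

*(c) There is an $N_0$, polynomial in $|S|$ and $|R|$, with the following property. If the parent expresses every referent at least $N_0$ times, then with probability at least $1-2e^{-\Lambda^2}$ the unique optimal lexicon consists of exactly the pairs heard.*

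*(d) For integer $\alpha$, RSA LANGUAGE LEARNING takes time $(|R|+1)^{O(\sigma)}$ times a polynomial in the input size, where $\sigma$ is the number of distinct signals heard.*

Part (b) shows that the exponent in Theorem 2 is optimal up to $\eta$. Woensdregt et al. obtain hardness with a single observation. Part (d) shows that this feature cannot in general be retained once the speaker and bias are fixed. Part (a) and Theorem 1 together give a complete classification.

**Corollary 5.** *Assume P ≠ NP and a uniform bias. For every finite nonempty $T$ and rational $\varepsilon\in[0,1)$, RSA LANGUAGE LEARNING is solvable in polynomial time if and only if $T$ contains no pragmatic type.*

## Discussion

Literal and pragmatic speakers give the learner the same $2^\Lambda$ lexicons to consider, yet under a uniform bias only pragmatic speakers make learning hard. The size of the hypothesis space therefore does not explain the intractability by itself. What matters is that a signal's weight ties together the referents it has.

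One might object that people only approximate Bayesian inference, or that they encounter only data which some speaker would really produce. Theorems 2 and 3 grant both points at once, for approximation in posterior probability and in distribution. They do not exclude learners with a different goal, such as communicating adequately.

One might also object that our parents have contrived lexicons, with many more signals than referents. This is a real limitation. The results are worst-case over parents, and they do not show that a chain started from a typical language ever reaches a hard one. Theorems 2 and 3 are also proved only for depth one without errors.

The results narrow the search for constraints that Woensdregt et al. proposed. On unrestricted data, shallow pragmatic reasoning, tolerance of errors and soft preferences for simplicity do not restore tractability. A bias can help only by making some hypotheses essentially impossible. Plentiful data about every referent do help in the standard setting, but they remove the bottleneck that iterated learning was designed to study. Whether the languages favoured by transmission through a bottleneck are efficiently learnable remains open.

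## Appendix: Proofs

We reduce from RESTRICTED EXACT COVER BY 3-SETS, which is NP-complete (Gonzalez, 1985). An instance has $n$ elements and a family $V$ of $n$ triples, with each element in exactly three triples. The question is whether some subfamily partitions the elements. We may assume that $3$ divides $n$ and that $n$ is sufficiently large. Implicit constants may depend on the fixed parameters.

Every construction has one *element signal* for each element and one referent for each triple. A lexicon *reveals a cover* if the triples lacked by at least one element signal form an exact cover. This can be checked in polynomial time, and it never happens on a no-instance. It therefore suffices to show that, on yes-instances, the required output reveals a cover.

We write $\ell$ for the log-likelihood. A subscript restricts it to the observations of the indicated referents.

### Proof of Theorem 1

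We first show that depth has little effect on the weights of a dense lexicon.

**Lemma 6.** *Suppose that $l$ has no empty row, that each column has at most $Z$ zeros, and that $\xi=Z(2m)^\alpha/|S|\le1/2$. Then, at every depth,*
$$(1-\xi)^\alpha d_s^{-\alpha}\le w_s\le d_s^{-\alpha}.$$

*Proof.* Suppose $1\le\lambda_r^{(j-1)}\le1/(1-\xi)$ for all $r$, as holds for $j=1$. Then (2) gives the claimed bounds for $w^{(j)}$, so these weights lie in $[(2m)^{-\alpha},1]$. The signals lacking any one referent thus carry at most a fraction $\xi$ of the total weight. Hence $1\le\lambda_r^{(j)}\le1/(1-\xi)$. ∎

**Construction.** Let $\alpha_0$ and $\alpha_1$ be the smallest and largest rationalities of pragmatic types in $T$. Choose $t^\circ\in T$ with rationality $\alpha_0$. Take $R=V\cup\{c\}$, so $m=n+1$. Besides the element signals, take $P=n^{\lceil\alpha_1\rceil+5}$ *padding signals*. Put $Q=P+n=|S|$ and $N=Q^{12}$.

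For an exact cover, let $l^\circ$ be the all-ones lexicon, except that each element signal lacks the triple covering it. Put $h^\circ=(l^\circ,t^\circ)$. By symmetry, its weights can be scaled to be $1$ on padding signals and some $\omega\ge1$ on element signals. Explicitly, (2) reduces to $\nu_0=1$ and

$$A_j=\frac{2n}{3}+1+\frac{n\nu_{j-1}}{3},\qquad \omega_j=\Big(\frac{A_j}{A_j-\nu_{j-1}}\Big)^{\alpha_0},\qquad \nu_j=\frac{P+n\omega_j}{P+(n-3)\omega_j},$$

with $\omega=\omega_k$ at the depth $k$ of $t^\circ$. So $\omega$ can be efficiently approximated without knowing a cover, or whether one exists. Lemma 6 gives

$$\ln\omega=\alpha_0\ln\frac m{m-1}+O(n^{-4}). \tag{3}$$

In particular, $W:=P+n\omega=Q+O(1)$. Put $q_s=a/W+b$ for padding signals and $q_s=a\omega/W+b$ for element signals. This is the production distribution of $h^\circ$ at $c$. Since $a+Qb=1$, we have $q_s=\Theta(1/Q)$ and $q_s\ge(1-O(1/Q))/Q$.

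The list $O_0$ contains:

- each pair $(s,c)$, repeated a number of times within $1$ of $Nq_s$;
- for each $v\in V$, one pair $(s,v)$ for every signal $s$ other than the three elements of $v$.

**Claim.** *There is a constant $\gamma>0$ such that, on a yes-instance, every $h$ that reveals no cover has $\ell(h)\le\ell(h^\circ)-\gamma/Q$ on $O_0$.*

Let $\Delta_r(h)$ be the number of observations of $r$ times $\mathrm{KL}(\hat p_r\,\|\,\Pr_\varepsilon(\cdot\mid r,h))$. Here $\hat p_r$ is the empirical distribution at $r$ and KL is the Kullback–Leibler divergence. Then $\Delta_r\ge0$, and $\ell(h)$ equals a constant minus $\sum_r\Delta_r(h)$.

We have $\hat p_c(s)=q_s+O(1/N)$. Bounding KL by the $\chi^2$-divergence gives $\Delta_c(h^\circ)=O(Q^2/N)$. Under $h^\circ$, each of the $Q-3$ signals heard at $v$ has probability at least $q_s$, so $\Delta_v(h^\circ)=O(1)$.

To prove the Claim, we need only consider $h$ with $\ell(h)\ge\ell(h^\circ)-1$. Such an $h$ has no empty column and satisfies

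$$\sum_r\Delta_r(h)=O(n). \tag{4}$$

*Step 1: the weights are determined.* By (4) and Pinsker's inequality,
$$\Pr\nolimits_\varepsilon(s\mid c,h)=q_s+O(\sqrt{n/N})=q_s+O(Q^{-5}).$$
Since $a\to1-\varepsilon>0$, every signal has $c$. Moreover, up to a common scale, the weights of $h$ are those of $h^\circ$ multiplied by factors $1+O(Q^{-4})$. By (3) they are not all equal, so $h$ has a pragmatic type. Let $\alpha\ge\alpha_0$ be its rationality.

*Step 2: the degrees are determined.* Let $y_v$ count the signals that are heard at $v$ but lack $v$ in $h$. Each has probability $b\le\varepsilon/(Q-3)$. The inequality $\mathrm{KL}(p\|p')\ge\sum_s(\sqrt{p_s}-\sqrt{p'_s})^2$ gives
$$\Delta_v(h)\ge y_v(1-\sqrt\varepsilon)^2.$$
By (4), every column has $O(n)$ zeros, so Lemma 6 applies with $\xi=O(n^{-4})$. Combining it with Step 1 and (3), for every padding signal $s$ and element signal $i$,

$$\alpha\ln\frac{d_s}{d_i}=\alpha_0\ln\frac m{m-1}+O(n^{-4}).$$

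Hence $d_s>d_i$. If $(d_s,d_i)\ne(m,m-1)$, then $d_s/d_i\ge(m-1)/(m-2)$. The left side then exceeds $\alpha_0\ln\frac m{m-1}$ by $\Omega(n^{-2})$, a contradiction. So padding signals lack nothing, and each element signal lacks exactly one triple.

*Step 3: the zeros form a cover.* Let $x_v$ be the number of zeros in column $v$. Then $\sum_vx_v=n$ and $y_v\ge x_v-3$. Replace the weights of $h$ in (1) by $1$ and $\omega$. By Step 1, this changes $\ell_V(h)$ by $O(nQ^{-3})$. A column with $x$ zeros and $y_v=0$ now contributes

$$f(x)=P\ln\Big(\frac a{W-x\omega}+b\Big)+(n-3)\ln\Big(\frac{a\omega}{W-x\omega}+b\Big).$$

Write $Y=W-x\omega$. Uniformly for $x\in[0,n]$, we have $Y/Q\to1$, $bY\to\varepsilon$ and $\omega\to1$. For $w\in\{1,\omega\}$,

$$\frac{d^2}{dx^2}\ln\Big(\frac{aw}Y+b\Big)=\frac{\omega^2}{Y^2}\Big(1-\Big(\frac{bY}{aw+bY}\Big)^2\Big).$$

Therefore $f''=(1-\varepsilon^2+o(1))/Q$ on $[0,n]$.

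If $\varepsilon=0$, all $y_v$ vanish, since $h$ has positive likelihood. Otherwise, each signal counted by $y_v$ lowers the column's contribution by $\ln(1+a\omega/(bY))$, which tends to $\ln(1/\varepsilon)$. In either case, the column contributes at most $f(x_v)-\kappa y_v$ for a constant $\kappa>0$.

Let $g$ be the affine function agreeing with $f$ at $0$ and $3$. The interpolation error formula gives
$$f(x)-g(x)=\tfrac12 f''(\zeta)\,x(x-3)\quad\text{for some }\zeta\in[0,n].$$
For $x=1,2$ this is $-\Omega(1/Q)$. For $x\ge4$ it is $O(n^2/Q)=o(1)$, but then $y_v\ge1$. Thus column $v$ contributes at most $g(x_v)$, and it falls short by $\Omega(1/Q)$ unless $x_v\in\{0,3\}$ and $y_v=0$.

If no column falls short, $h$ reveals a cover. Otherwise, since
$$\sum_vg(x_v)=\tfrac{2n}3f(0)+\tfrac n3f(3)=\ell_V(h^\circ),$$
we obtain
$$\ell(h)-\ell(h^\circ)\le-\Omega(1/Q)+O(nQ^{-3})+\Delta_c(h^\circ)=-\Omega(1/Q).$$
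This proves the Claim.

**Amplification.** Put $B=|O_0|$, and let $O$ consist of $B^j$ copies of $O_0$. For a sufficiently large constant $j$, the log-likelihood gap is at least

$$B^j\gamma/Q\ \ge\ B^{j-1}\ \ge\ |O|^{1-\eta}+\Lambda^C+n.$$

The hypotheses revealing no cover have total prior at most $1$, while $\Pr(h^\circ)\ge2^{-\Lambda^C}$. Their *total* posterior probability is therefore at most
$$2^{-n-|O|^{1-\eta}}\Pr(h^\circ\mid O).$$
Every $2^{|O|^{1-\eta}}$-approximation thus reveals a cover, which proves (a). A sampler as in (b) reveals one with probability at least $\eta-2^{-n}$, which would imply NP = RP. ∎

### Two lemmas for sampled data

We now work in the standard setting, with parent lexicon $l^*$. Put

$$\delta=\frac{\min(1,\alpha)}{4|S|\,m^{\lceil\alpha\rceil+2}},\qquad N_0=\lceil5\Lambda^2/\delta^2\rceil.$$

Call $l$ *calibrated* on $\mathcal C\subseteq R$ if it has the same production distribution as $l^*$ at each $r\in\mathcal C$. By (1), it then has the same column at $r$. Also, the degrees of the signals in that column are proportional to their degrees in $l^*$.

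**Lemma 7.** *Suppose each referent in $\mathcal C$ is expressed at least $N_0$ times. With probability at least $1-e^{-\Lambda^2}$, every uncalibrated $l$ has $\ell_{\mathcal C}(l)<\ell_{\mathcal C}(l^*)-\Lambda^2$.*

*Proof.* Lexicons with an empty column in $\mathcal C$ have likelihood zero. Otherwise, let $p\ne p'$ be the distributions of $l$ and $l^*$ at some $r\in\mathcal C$. We show that they differ by at least $\delta$ in some coordinate.

Every positive production probability is at least $m^{-\alpha}/|S|\ge\delta$. This settles the case of different supports. If the supports agree, there are $s,s'$ with $(p_s/p'_s)(p'_{s'}/p_{s'})>1$. This product is the $\alpha$-th power of a ratio of positive integers at most $m^2$, so it is at least $(1+m^{-2})^\alpha$. One of its two factors is then at least $(1+m^{-2})^{\alpha/2}\ge1+\alpha/(4m^2)$, which gives the required difference.

The standard bound relating Hellinger affinity to total variation now yields
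$$\sum_s\sqrt{p_sp'_s}\le\sqrt{1-\delta^2}\le e^{-\delta^2/2}.$$
By independence, $\exp((\ell_{\mathcal C}(l)-\ell_{\mathcal C}(l^*))/2)$ has expectation at most $e^{-N_0\delta^2/2}$. By Markov's inequality, $l$ violates the conclusion with probability at most $e^{-2\Lambda^2}$. A union bound over the $2^\Lambda$ lexicons finishes the proof. ∎

Put $\Phi=-\frac{2n}3\ln n-\frac n3\ln(n-3)$.

**Lemma 8.** *Suppose each element signal lacks at most one triple, and only a triple containing that element. Let $x_v$ count the element signals lacking $v$. If no cover is revealed, then*
$$-\sum_v\ln(n-x_v)\le\Phi-n^{-2}.$$

*Proof.* On $[0,3]$, the function $-\ln(n-x)$ has second derivative at least $n^{-2}$. At $x=1,2$ it therefore lies at least $n^{-2}$ below its chord. The chord has slope at least $1/n$, and its values at the $x_v$ sum to $\Phi$ when $\sum_vx_v=n$. Since $\sum_vx_v\le n$, the bound holds unless $\sum_vx_v=n$ and all $x_v\in\{0,3\}$. In that case a cover is revealed. ∎

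### Proof of Theorem 2

The parent must be built without knowing a cover. We arrange that a sparsely sampled referent makes the child *double* certain degrees. Doubling forces the element signals to acquire new referents, and the best way to do so is an exact cover.

**Construction.** Choose an integer $\tau\ge8$ with $(\tau+2)(1-\eta)\le\tau-6$. Put $M=n^\tau$, $J=n^{\tau-1}$ and $K=n^{\tau-3}$. Let
$$R=V\cup U\cup\{z,c,c_1,c_2,c_3\},\qquad |U|=n-5,$$
so $m=2n$. The parent has the following signals.

| Signals | Referents | Degree |
|---|---|---|
| one *anchor* | $c$ | $1$ |
| $M$ *short* signals | $c,z$ | $2$ |
| $M$ *long* signals | $c_1,c_2,c_3,z$ | $4$ |
| each element signal | $c$ and all triples not containing the element | $n-2$ |

The parent expresses each referent in $\mathcal C=\{c,c_1,c_2,c_3\}$ exactly $N_0$ times, each triple $K$ times, and $z$ exactly $J$ times. It never expresses a referent in $U$. The instance has polynomial size, and $\Lambda\le n^{\tau+2}$.

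**Typical data.** At $z$, let $J_1$ and $J_2$ count the utterances of short and long signals. Let $k_1$ and $k_2$ count the distinct signals of each kind heard there. With probability at least $1-2^{-n}$, all of the following hold.

1. The conclusion of Lemma 7 holds.
2. Every element signal is heard at every triple not containing it.
3. $\theta:=J_1/J$ is within $1/n$ of $2^\alpha/(2^\alpha+1)$.
4. $J-k_1-k_2\le2J/n$.

Indeed, event 2 fails with probability at most $n^2e^{-K/n}$. Every signal has probability at most $1/M$ at $z$. So each utterance there repeats an earlier one with conditional probability at most $J/M=1/n$. By Hoeffding's inequality, events 3 and 4 fail with total probability at most $3e^{-2J/n^2}$.

Fix such data, and write $\ell'(l)=\ell(l)-\ell_{\mathcal C}(l^*)$. Uncalibrated lexicons have $\ell'<-\Lambda^2$. Calibrated ones have $\ell'=\ell_z+\ell_V$.

**Calibrated lexicons.** Let $l$ be calibrated with positive likelihood, so that it contains every pair heard. By calibration at $c$, the anchor, short signals and element signals have degrees $\rho$, $2\rho$ and $(n-2)\rho$. The anchor's degree is an integer and $3(n-2)>m$, so $\rho\in\{1,2\}$. By calibration at $c_1,c_2,c_3$, exactly the long signals have these referents, and they share one degree $D$. Some long signal is heard at $z$, so $D\ge4$.

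The ratio of short to long weights is $\beta=(D/(2\rho))^\alpha$. If $(\rho,D)=(2,4)$, then $\beta=1$. Otherwise $\beta\ge(5/4)^\alpha$. Dropping the signals unheard at $z$ from the denominator of (1) gives

$$\ell_z(l)\le G(\beta):=J_1\ln\beta-J\ln(k_1\beta+k_2).$$

By events 3 and 4, $k_i=(1-O(1/n))J_i$. Hence, uniformly in $\beta>0$,

$$G(\beta)-G(1)=J\big[\theta\ln\beta-\ln(\theta\beta+1-\theta)\big]+O(J/n).$$

The bracket is zero at $\beta=1$ and strictly decreasing for $\beta>1$. Also, $\theta$ stays bounded away from $0$ and $1$. Therefore

$$(\rho,D)\ne(2,4)\quad\Longrightarrow\quad\ell'(l)\le G(1)-\Omega(J). \tag{5}$$

If $(\rho,D)=(2,4)$, each element signal has degree $m-4$. It lacks $c_1,c_2,c_3$ and exactly one other referent. By event 2, Lemma 8 applies. Element signals have equal weights, so each utterance at $v$ has probability at most $1/(n-x_v)$. If $l$ reveals no cover, it follows that

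$$\ell'(l)\le G(1)+K\Phi-K/n^2. \tag{6}$$

**A better lexicon.** Given an exact cover, define $l^\circ$ as follows.

- Each element signal has every referent except $c_1,c_2,c_3$ and its covering triple.
- Every other signal keeps its parental referents in $\mathcal C$, and has $z$ exactly when it was heard there.
- Referents from $U$ are added to bring the anchor to degree $2$, and all short and long signals to degree $4$.

This lexicon is calibrated, and $\ell_V(l^\circ)=K\Phi$. Its column $z$ contains the $k_1+k_2$ signals heard there, all of equal weight, and $n$ lighter element signals. Thus

$$\ell'(l^\circ)\ge-J\ln(k_1+k_2+n)+K\Phi\ge G(1)-2n+K\Phi.$$

Since $|K\Phi|\le Kn\ln n=o(J)$, this exceeds the bound in (5) by $\Omega(J)$. It exceeds the bound in (6) by $n^{\tau-5}-2n$. It is also at least $-\Lambda$, so it exceeds every uncalibrated score by at least $\Lambda^2-\Lambda$.

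Hence every lexicon revealing no cover trails $l^\circ$ in log-likelihood by at least $n^{\tau-6}\ge\Lambda^{1-\eta}$. So every $2^{\Lambda^{1-\eta}}$-approximation reveals a cover.

The parent's utterances can be sampled in polynomial time to total variation error $2^{-n}$. An algorithm as in the theorem would therefore find a cover with probability at least $\eta-2^{1-n}$, implying NP = RP. The same conclusion holds for an algorithm that only reproduces the output distribution of a maximizing child, however ties are broken. ∎

### Proof of Theorem 3

For a sampling learner, the number of lexicons with doubled degrees is enough to force the doubling.

Take $R=V\cup U\cup\{c\}$ with $u=|U|=n-4$, so $m=2n-3$. The parent has the element signals described above, and $M=n^6$ anchors that have only $c$. It expresses $c$ exactly $N_0$ times and each triple $M$ times.

With probability at least $1-2^{-n}$, the conclusion of Lemma 7 holds for $\mathcal C=\{c\}$, and every element signal is heard at every triple not containing it. Fix such data. The *mass* of a set of lexicons is the sum of their likelihoods divided by $\exp\ell_c(l^*)$. Posterior probability is proportional to mass.

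As before, a calibrated lexicon of positive likelihood multiplies all parental degrees by some $\rho\in\{1,2\}$. If $\rho=1$, it is the parent. If $\rho=2$, each element signal lacks exactly one referent, and each anchor has one referent besides $c$.

On a yes-instance, let each element signal lack its covering triple, and give each anchor any second referent in $U$. These lexicons reveal a cover and have total mass
$$\mu=u^Me^{M\Phi}.$$
We bound the mass of the lexicons revealing no cover in three parts.

*Uncalibrated lexicons.* Their mass is at most $2^\Lambda e^{-\Lambda^2}$. This is $o(\mu)$, since $\mu\ge e^{-Mn\ln n}\ge e^{-\Lambda\ln n}$.

*The parent.* Its mass is $(n-3)^{-nM}\le e^{M\Phi+3M}=o(\mu)$.

*Lexicons with $\rho=2$ that reveal no cover.* There are at most $m^n$ choices of element rows. Fix one, and suppose $j_v$ anchors have triple $v$. Anchors weigh at least as much as element signals, so an utterance at $v$ has probability at most
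$$\frac1{n-x_v+j_v}\le\frac1{(n-x_v)(1+j_v/n)}.$$
At most $u^M\prod_v(M/u)^{j_v}/j_v!$ placements of the anchors have these counts. By Lemma 8, the total mass is at most

$$\mu\,m^ne^{-M/n^2}\Big(\sum_{j\ge0}\frac{(M/u)^j}{j!}(1+j/n)^{-M}\Big)^n.$$

For $1\le j\le n$ we have $1+j/n\ge2^{j/n}$, so the $j$-th term is at most $(M2^{-M/n})^j$. The terms with $j>n$ sum to at most $2^{-M}e^{M/u}$. The whole sum is therefore at most $2$, and the mass is at most $\mu(2m)^ne^{-n^4}=o(\mu)$.

The child thus reveals a cover with probability $1-o(1)$. A simulator within distance $1-\eta$ reveals one with probability at least $\eta-o(1)$, implying NP = RP. ∎

### Proof of Theorem 4

(a) The posterior factorizes over columns, and unobserved columns are uniform. For an observed column, fix its number $j\ge1$ of ones. A signal heard $n_s$ times there contributes a factor $(a/j+b)^{n_s}$ if included and $b^{n_s}$ otherwise, with $0^0=1$. Use dynamic programming over the signals, recording how many have been included. This computes both the maximum and the sum of the products. Running it for each $j$ and tracing back yields an optimum or an exact sample.

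(b) For every $l$, the likelihood ratio $\Pr(O\mid l)/\Pr(O\mid l^*)$ has expectation at most $1$. By Markov's inequality, the sum of all $2^\Lambda$ ratios is at most $2^{\Lambda+1}$ with probability at least $1/2$. The same bound then holds for their maximum.

(c) Apply Lemma 7 with $\mathcal C=R$. Only $l^*$ is calibrated, so it is the unique optimum except with probability $e^{-\Lambda^2}$. Each of its pairs has production probability at least $\delta$. So some pair goes unheard with probability at most $\Lambda e^{-N_0\delta}\le e^{-\Lambda^2}$.

(d) Emptying the row of an unheard signal leaves the other weights unchanged and cannot lower the likelihood. Enumerate the at most $m^\sigma$ degree vectors of the heard signals. Each fixes the weights, so the likelihood becomes a product of column factors. Process the columns in order, trying all $2^\sigma$ possibilities for each. For each of the at most $(m+1)^\sigma$ vectors of partial row sums, keep the best product. At the end, read off the entry for the enumerated degree vector. For integer $\alpha$, all products are rationals of polynomial bit length. ∎
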